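# Minimax Rates in Variance Function Partially Linear Single-Index Models with Heavy Tails and Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We find minimax rates in the heteroscedastic model of Lian, Liang and Carroll (2015) when the errors have $q\ge1$ moments and a fraction $\eta$ of the data is contaminated. The dimension is fixed, the design density is bounded below on a ball, and the scale is bounded above and below. The unknown links have two bounded derivatives and are bounded away from linearity. The errors are nondegenerate, independent of the covariates and possibly skewed. The known scale link $g$ is analytic with nonvanishing derivative.

Put $\delta=n^{-1/2}+\eta$ and $\rho=n^{-1/2}+(\eta+1/n)^{1-1/q}$. The mean index has minimax rate $\delta^{1/k}\rho^{1-1/k}$, where $k=2$ for affine $g$, $k=\infty$ when $g''/g'$ is a nonzero constant, and $k=3$ otherwise. With one moment and no contamination, the rate is $n^{-1/4}$ for the identity link and $n^{-1/6}$ for the square root link, while uniform consistency is impossible for the exponential link. The variance index has rate $\delta$ for power and exponential links, and $(\delta\rho)^{1/2}$ for links with no scaling symmetry. One estimator, which uses $q$, $\eta$ and the bounds defining the model, attains all these rates.

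**Keywords:** Contamination; Heavy tails; Minimax lower bound; Minimum distance estimation; Partially linear single-index model; Variance function estimation

## 1 Introduction

We study how accurately the heteroscedastic regression model of Lian, Liang and Carroll (2015) can be estimated when the errors have heavy tails or the sample contains outliers. The model is

$$Y=\mu(X)+\sigma(X)\varepsilon,\qquad \sigma(x)=g\{v(x)\},\tag{1}$$

$$\mu(x)=m_\mu(x^T\alpha)+x^T\beta,\tag{2}$$

$$v(x)=m_v(x^T\theta)+x^T\zeta.\tag{3}$$

The scale link $g$ is known and the links $m_\mu,m_v$ are unknown. The error $\varepsilon$ is independent of $X\in\mathbb R^p$. The normalizations are $E\varepsilon=0$, $E|\varepsilon|=1$, $\|\alpha\|=\|\theta\|=1$ and $\alpha^T\beta=\theta^T\zeta=0$.

Lian et al. (2015) fit the mean by least squares and then fit the scale to absolute residuals, which they prefer to squared residuals because of outliers. They obtain root-$n$ limits for all four parameters, with one theory covering both $g(v)=v$ and $g(v)=\exp(v)$. Their limiting covariances involve $E\varepsilon^2$, although the model needs only a first moment. This leaves open how far the moment condition can be relaxed and how much resistance to outliers is possible.

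Partially linear single-index models were studied by Carroll et al. (1997), and the form (2) by Xia et al. (1999). Van Keilegom and Wang (2010) and Ma and Zhu (2013) developed root-$n$ theory under heteroscedasticity. For a scalar mean, a first moment alone does not permit uniformly consistent estimation (Bahadur and Savage, 1956), and $q\in(1,2)$ moments give the rate $n^{-(1-1/q)}$ (Devroye et al., 2016). Sun et al. (2020) proved that the same exponent is sharp in linear regression.

Robust slope estimates tolerate skewed errors under homoscedasticity (Carroll and Welsh, 1988), but are generally biased under heteroscedasticity (Fan et al., 2017). In parametric time series models, Newey and Steigerwald (1997) removed a bias of this kind by adding a multiple of the scale to the mean. Their device is the closest antecedent of our approach.

Among recent papers, Zhao and Yang (2023) studied minimax rates in nonparametric location-scale models, and Li and Neykov (2026) did so for robust nonparametric regression. Das et al. (2026) gave robust algorithms for single-index models with specified links and finite noise variance. Zhou et al. (2026) described how a variance index affects Huber regression in high-dimensional linear models.

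Our goal is the minimax rate of each parameter in (1)–(3). We observe $n$ independent draws from $(1-\eta)P+\eta Q$, where $P$ follows the model and $Q$ is arbitrary (Huber, 1964). The errors are nondegenerate and have a bounded $q$th moment. We take $p\ge2$ fixed, a design density bounded below on a ball, and a scale bounded above and below. The unknown links have two bounded derivatives and are bounded away from linearity. Two benchmark rates arise:

$$\delta=n^{-1/2}+\eta,\qquad \rho=n^{-1/2}+(\eta+1/n)^{1-1/q}.\tag{4}$$

They are the rates for a trimmed mean and for a mean, respectively, and $\delta\le\rho$. Table 1 shows that the answer can lie strictly between them and depends on $g$. To our knowledge, the intermediate rates and their classification are new.

**Table 1.** Minimax rates under Assumptions A, with the bound $L$ sufficiently large.

| $g(v)$ | $\alpha$ | $\beta$ | $\theta$ | $\zeta$ |
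|---|---|---|---|---|
| $v$ | $\delta^{1/2}\rho^{1/2}$ | $\rho$ | $\delta$ | $\rho$ |
| $v^\gamma$, $\gamma\ne0,1$ | $\delta^{1/3}\rho^{2/3}$ | $\rho$ | $\delta$ | $\rho$ |
| $\exp(v)$ | $\rho$ | $\rho$ | $\delta$ | $\delta$ |
| $\log(1+e^v)$ | $\delta^{1/3}\rho^{2/3}$ | $\rho$ | $\delta^{1/2}\rho^{1/2}$ | $\delta^{1/2}\rho^{1/2}$ |

The reason is geometric. Rare errors can hide a shift of size $c\asymp\rho$ in the centre of $\varepsilon$, which replaces $\mu$ by $\mu+c\sigma$. We show that the mean index can then move by $c\Delta$ while the departure from the form (2) is only of order $c\Delta^k$. The best possible order $k$ is $2$, $3$ or $\infty$, according to $g$. Equating $c\Delta^k$ with $\delta$ gives the rate. Fractional exponents arise from a comparable cancellation in finite mixtures (Chen, 1995; Heinrich and Kahn, 2018).

Section 2 constructs the estimator, and Section 3 states the matching upper and lower bounds. Section 4 gives two explicit least favourable examples, and Section 5 discusses limitations. The Appendix contains the assumptions and proofs.

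## 2 Estimation Methods

### 2.1 Outline of the Estimation Methods

We estimate the mean, scale and error distribution together, using three ingredients.

- Weights make the design behave like Lebesgue measure, in the manner of Hirshberg and Wager (2021).
- Bounded statistics determine $(\mu,\sigma)$ to accuracy $\delta$ in a weak norm, up to an affine change of $\varepsilon$.
- Two truncated moments confine that change to within order $\rho$ of the identity.

The fit is by minimum distance, following the ideas of Yatracos (1985) and Donoho and Liu (1988).

### 2.2 Preliminaries

Let $B$ be the closed unit ball in $\mathbb R^p$, and let $L\ge2$ be the bound in Assumptions A. Constants denoted by $C$, or implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(g,p,q,L)$.

For unit vectors put $d(a,b)=\{1-(a^Tb)^2\}^{1/2}$, which is the operator norm of $aa^T-bb^T$. Define

$$\mathcal R(\alpha)=\inf_{\hat\alpha}\sup_{P,Q}E\,d(\hat\alpha,\alpha),\qquad \mathcal R(\beta)=\inf_{\hat\beta}\sup_{P,Q}E\|\hat\beta-\beta\|,$$

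where $P$ satisfies Assumptions A and $Q$ is any law on $B\times\mathbb R$. Define $\mathcal R(\theta)$ and $\mathcal R(\zeta)$ correspondingly.

Let $\Xi$ be the set of triples $\xi=(\mu,\sigma,F)$ allowed by the assumptions, where $F$ is the distribution function of $\varepsilon$. Write

$$F_\xi(y|x)=F\Big\{\frac{y-\mu(x)}{\sigma(x)}\Big\},\quad \xi(h|x)=\int h(x,y)\,dF_\xi(y|x),\quad \xi(h)=\int_B\xi(h|x)\,dx.$$

Multiplying $\sigma$ by $\lambda>0$ replaces $v$ by

$$H_\lambda(v)=g^{-1}\{\lambda g(v)\}.$$

Put $\Lambda=[1/(2L^2),2L^2]$.

Fix an infinitely differentiable probability density $\varphi$ supported on $\|x\|\le r_0$. The constant $r_0\le1/(4L^2)$ depends only on $(g,p,L)$ and is chosen in Appendix A.3. For a function $f$ on $B$, write $\bar f=\varphi*f$ and

$$[f]_j=\max_{|i|\le j}\ \sup_{\|x\|\le1/2}|\partial^i\bar f(x)|.$$

For vector-valued $f$, the absolute value is the Euclidean norm. Note that $[f]_0\le\|f\|_\infty$ and $[f]_3\lesssim\|f\|_\infty$.

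### 2.3 Test Functions

Choose a smooth nondecreasing function $\Psi_1$ equal to $0$ on $[0,1/(2L)]$ and to $1$ on $[1/L,1]$. Set $\Psi_2(u)=1-\Psi_1(1-u)$ and

$$J_j(a,b)=\int_0^1\Psi_j'\{(1-s)a+sb\}\,ds.$$

Let $\mathcal W$ consist of the following functions of $x$:

$$1,\qquad \partial^i\varphi(x_0-x),\qquad \partial^i\varphi(x_0-x)\int_0^1(g^{-1})'\{(1-s)\lambda\sigma(x)+s\tilde\sigma(x)\}\,ds.$$

Here $|i|\le3$, $\|x_0\|\le1/2$, $\lambda\in\Lambda$ and $\xi,\tilde\xi\in\Xi$. Let $\mathcal H$ consist of the functions $|y|-|y-\mu(x)|$ and

$$w(x)\int_{-\infty}^yJ_j\{F_\xi(u|x),F_{\tilde\xi}(u|x)\}\,du,\tag{5}$$

for $w\in\mathcal W$, $j=1,2$ and $\xi,\tilde\xi\in\Xi$. Finally, with $\tau=(\eta+1/n)^{-1/q}$, put

$$h_1(y)=\max\{-\tau,\min(y,\tau)\},\qquad h_2(y)=|h_1(y)|.$$

### 2.4 Joint Estimation of the Mean and Variance Functions

Let $\mathcal G$ contain all the functions $\mu$, $\sigma$ and $\xi(h|\cdot)$, for $\xi\in\Xi$ and $h\in\mathcal H$. Using the covariates only, choose $\omega\in[0,L]^n$ to minimize, to within $n^{-1/2}$,

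$$\sup_{f\in\mathcal G}\Big|n^{-1}\sum_{i=1}^n\omega_if(X_i)-\int_Bf\Big|.\tag{6}$$

Put $S(h)=n^{-1}\sum_i\omega_ih(X_i,Y_i)$. Let $\hat\xi=(\hat\mu,\hat\sigma,\hat F)$ minimize over $\Xi$, to within $1$,

$$\mathcal D(\xi)=\delta^{-1}\sup_{h\in\mathcal H}|S(h)-\xi(h)|+\rho^{-1}\max_{l=1,2}|S(h_l)-\xi(h_l)|.\tag{7}$$

The estimates $(\hat\alpha,\hat\beta,\hat\theta,\hat\zeta)$ are the parameters of $\hat\mu$ and $\hat v=g^{-1}(\hat\sigma)$.

**Proposition 2.1** *Suppose that Assumptions A hold. For every $P$ and $Q$ there are random variables $Z\ge1$, $c$ and $\lambda\in\Lambda$, with $EZ\lesssim1$ and $|c|\lesssim1$, such that*

$$[\hat\mu-\mu-c\sigma]_3+[\hat v-H_\lambda(v)]_3\lesssim Z\delta,\qquad |c|+|\lambda-1|\lesssim Z\rho.\tag{8}$$

## 3 Minimax Results

Throughout this section $p\ge2$ and $1\le q<\infty$ are fixed, and $L\ge L_0(g,p,q)$ is sufficiently large. The last restriction is needed only for the lower bounds. All statements are uniform in $n\ge1$ and $0\le\eta\le1/2$. The estimator of Section 2.4 attains every upper bound.

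### 3.1 Mean Function Estimation

**Theorem 3.1** *Suppose that Assumptions A hold. Define*

$$k=\begin{cases}2,&g''/g'\text{ is identically zero},\\ 3,&g''/g'\text{ is not constant},\\ \infty,&g''/g'\text{ is a nonzero constant}.\end{cases}$$

*Then, with $1/\infty=0$,*

$$\mathcal R(\alpha)\asymp\delta^{1/k}\rho^{1-1/k},\qquad \mathcal R(\beta)\asymp\rho.$$

**Remark 1** When $\eta=0$ and $1\le q\le2$, the rates for $\alpha$ with $k=2,3,\infty$ are

$$n^{-3/4+1/(2q)},\qquad n^{-5/6+2/(3q)},\qquad n^{-1+1/q}.$$

Thus no $q<2$ permits uniform root-$n$ estimation of $\alpha$. Unless $k=\infty$, however, the linear regression rate $n^{-1+1/q}$ can be improved by a power of $n$ for every $q<2$.

**Remark 2** The classification also matters when the variance is finite. For $q=2$ and $n\to\infty$, the unavoidable error due to contamination has order $\eta^{3/4}$, $\eta^{2/3}$ and $\eta^{1/2}$ for $k=2,3,\infty$, respectively.

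### 3.2 Variance Function Estimation

Say that $g$ has *no scaling symmetry* if $H_\lambda$ is affine only for $\lambda=1$. An example is $g(v)=\log(1+e^v)$. Indeed, the identity $g(a+bv)=\lambda g(v)$ forces $b=\lambda$ as $v\to\infty$ and $b=1$ as $v\to-\infty$.

**Theorem 3.2** *Suppose that Assumptions A hold.*

*(a) If $g(v)=\exp(v)$, then $\mathcal R(\theta)\asymp\mathcal R(\zeta)\asymp\delta$.*

*(b) If $g(v)=v^\gamma$ on $(0,\infty)$ with $\gamma\ne0$, then $\mathcal R(\theta)\asymp\delta$ and $\mathcal R(\zeta)\asymp\rho$.*

*(c) If $g$ has no scaling symmetry, then $\mathcal R(\theta)\asymp\mathcal R(\zeta)\asymp(\delta\rho)^{1/2}$.*

**Remark 3** For both links emphasized by Lian et al. (2015), the root-$n$ rate for $\theta$ in uncontaminated data survives down to $q=1$. The variance index is then easier to estimate than the mean index. If it were known that $\alpha=\theta$, then $\hat\theta$ would also estimate $\alpha$ at rate $\delta$. For these links, the loss in Theorem 3.1 is therefore the cost of giving the variance its own index.

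### 3.3 The Angle Between the Indices

For $0\le\Delta\le1/2$, let $\mathcal R_\Delta$ be the minimax risk under the extra restriction $\Delta/2\le d(\alpha,\theta)\le2\Delta$.

**Theorem 3.3** *Suppose that Assumptions A hold and $g(v)=v$. Uniformly in $\Delta$, with $\delta/0=\infty$,*

$$\mathcal R_\Delta(\alpha)\asymp\delta+\min(\rho\Delta,\delta/\Delta),\qquad \mathcal R_\Delta(\beta)\asymp\min(\rho,\delta/\Delta^2).$$

**Remark 4** The mean index has rate $\delta$ both when the indices coincide and when they are well separated. The worst angle has order $(\delta/\rho)^{1/2}$. The estimator does not need to know $\Delta$.

## 4 Examples

In both examples $0<c\le1/2$. Lemma 5 in the Appendix supplies error laws that hide the term $c\sigma$.

### 4.1 The Identity Link

For $0\le\Delta\le1/2$, take $\sigma(x)=1+x_1^2+x_2/4$ and

$$\mu_1(x)=c-\{x_1+(1+c)\Delta x_2\}^2+cx_2/4,\qquad \mu_2(x)=-(1+c)(x_1+\Delta x_2)^2.$$

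Expanding the squares gives

$$\mu_1-\mu_2-c\sigma=-c(1+c)\Delta^2x_2^2.\tag{9}$$

Absorb into the link of $\mu_1$ the component of its linear term along its index. The parameters then satisfy

$$d(\alpha_1,\alpha_2)\ge c\Delta/2,\qquad \|\beta_1-\beta_2\|\ge c/5,\qquad \Delta/2\le d(\alpha_j,\theta)\le2\Delta.\tag{10}$$

When $q=1$, $c$ may be a small constant. Taking $\Delta\asymp n^{-1/4}$ makes (9) too small to detect reliably, while the indices differ by order $n^{-1/4}$.

### 4.2 The Exponential Link

Take

$$\mu_1(x)=\exp\{x_2+c(2+x_1)\},\qquad \mu_2(x)=\exp(x_2),\qquad \sigma=(\mu_1-\mu_2)/c.$$

Then $\log\sigma=m_v(x_1)+x_2$, where

$$m_v(t)=\log\frac{e^{c(2+t)}-1}{c},\qquad m_v''(t)=-\frac{c^2}{4\sinh^2\{c(2+t)/2\}}.$$

The second derivative is bounded away from zero and infinity on $[-1,1]$, uniformly in $c$. Hence $\sigma$ belongs to the model, and $\mu_1-\mu_2=c\sigma$ holds exactly. The mean indices differ by order $c$, even though the variance index is orthogonal to $\alpha_2$.

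## 5 Discussion and Extensions

With two moments and no contamination, all the rates above equal $n^{-1/2}$. Once either condition fails, the choice of $g$ matters. The exponential link gives the best rates for the variance parameters and the worst for the mean index, while the identity link gives the best rate for the mean index.

These are minimax results. The least favourable laws vary with $n$, so the lower bounds do not describe the limit at a fixed law. Our estimator shows that the rates are attainable, but it requires $q$, $\eta$ and $L$, and we give no efficient algorithm for it. Its analysis uses the independence of $\varepsilon$ and $X$. Theorem 3.2 does not cover links that have only a discrete scaling symmetry.

It would be interesting to find the orders of cancellation for the multiple-index extension proposed by Lian et al. (2015).

## Appendix

### A.1 Assumptions

Call a link $m\in C^2[-1,1]$ *admissible* if $|m|,|m'|,|m''|\le L$ and

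$$\max_{|t|\le1/2}m'(t)-\min_{|t|\le1/2}m'(t)\ge1/L.$$

Some nonlinearity is necessary, since a linear link does not identify its index. Call $f(x)=m(x^Ta)+x^Tb$ admissible if $m$ is admissible, $\|a\|=1$, $a^Tb=0$ and $\|b\|\le L$.

**Assumptions A:**

- **A1** The function $g$ is a real-analytic bijection from an open interval onto $(0,\infty)$, and $g'$ never vanishes.
- **A2** The covariate $X$ takes values in $B$ and has an unknown density $f_X\ge1/L$ there.
- **A3** The functions $\mu$ and $v$ are admissible, and $v(B)\subset I_0:=g^{-1}([1/L,L])$.
- **A4** The error is independent of $X$, with $E\varepsilon=0$, $E|\varepsilon|=1$ and $E|\varepsilon|^q\le L$. Each of the events $\varepsilon\le-1/L$ and $\varepsilon\ge1/L$ has probability at least $1/L$.

Since $m_v(t)=v(t\theta)$, the link $m_v$ also takes values in the compact interval $I_0$.

### A.2 Proof of Proposition 2.1

**Step 1: entropy.** Call a class of functions *small* if it is uniformly bounded and its log covering number in supremum norm at radius $u$ is $O(1/u)$. For a small class, independent variables $W_i$ and constants $|\omega_i|\le L$,

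$$E\sup_f\Big|n^{-1}\sum_i\omega_i\{f(W_i)-Ef(W_i)\}\Big|\lesssim n^{-1/2}.\tag{A.1}$$

Indeed, Hoeffding's inequality gives sub-Gaussian increments in supremum norm. Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) then applies, with a finite entropy integral $\int_0^Cu^{-1/2}du$.

Put $y_0=2L+2L^2$ and $y_1=L(y_0+2L)$. Give $\Xi$ the pseudometric

$$\|\xi-\tilde\xi\|=\|\mu-\tilde\mu\|_\infty+\|\sigma-\tilde\sigma\|_\infty+\int_{-y_1}^{y_1}|F-\tilde F|.$$

On a bounded interval, bounded Lipschitz functions have entropy $O(1/u)$ in supremum norm, and distribution functions have entropy $O(1/u)$ in $L_1$ (ibid., Theorems 2.7.1 and 2.7.5). Thus $\Xi$ has entropy $O(1/u)$. Changing first $F$ and then $(\mu,\sigma)$, and using $E|\varepsilon|=1$ for the second change, gives

$$\sup_x\int_{-y_0}^{y_0}|F_\xi(y|x)-F_{\tilde\xi}(y|x)|\,dy\lesssim\|\xi-\tilde\xi\|.\tag{A.2}$$

By Markov's inequality, $F_\xi(-y_0|x)\le1/(2L)$ and $F_\xi(y_0|x)\ge1-1/(2L)$. The integrand in (5) therefore vanishes for $|u|>y_0$. By (A.2), the members of $\mathcal H$ are bounded and are Lipschitz, in supremum norm, in their parameters $(\xi,\tilde\xi,x_0,\lambda)$. So $\mathcal H$ is small.

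Each $h\in\mathcal H$ is uniformly Lipschitz in $y$ and constant in $y$ on either side of $[-y_0,y_0]$. Hence

$$\xi(h|x)=h(x,y_0)-\int_{-y_0}^{y_0}\partial_yh(x,y)F_\xi(y|x)\,dy.\tag{A.3}$$

This is Lipschitz in $\xi$ by (A.2). As a conditional expectation, it is also Lipschitz in $h$. So $\mathcal G$ is small. These bounds also allow the suprema and approximate minimizations in (6)–(7) to be taken over fixed countable sets, which ensures measurability.

**Step 2: the criterion at the truth.** Let $\xi$ be the true triple. Generate the data by replacing each clean observation, independently with probability $\eta$, by a draw from $Q$.

The weights $1/f_X(X_i)$ lie in $[0,L]$. For them, (6) has expectation $O(n^{-1/2})$ before replacement, by (A.1), and replacement adds $O(\eta)$. Thus (6) has expectation $O(\delta)$ for the chosen weights.

Now write

$$S(h)-\xi(h)=n^{-1}\sum_i\omega_i\{h(X_i,Y_i)-\xi(h|X_i)\}+\Big\{n^{-1}\sum_i\omega_i\xi(h|X_i)-\xi(h)\Big\}.$$

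For $h\in\mathcal H$, the last term is bounded by (6). In the first sum, condition on the covariates and replacement indicators and apply (A.1) to the clean terms. The replaced terms contribute $O(\eta)$ in expectation. Therefore $E\sup_{\mathcal H}|S(h)-\xi(h)|\lesssim\delta$.

For the truncated moments we have, uniformly over $\Xi$ and $x$,

$$\begin{aligned}\xi(h_1|x)&=\mu(x)+O(\tau^{1-q}),\\ \xi(h_2|x)&=\sigma(x)+\xi(h_\mu|x)+O(\tau^{1-q}),\end{aligned}$$

where $h_\mu=|y|-|y-\mu(x)|\in\mathcal H$. Also $\xi(h_l^2|x)\lesssim1+\tau^{2-q}$. The same decomposition, with a variance bound for the clean terms, gives

$$E|S(h_l)-\xi(h_l)|\lesssim\delta+\tau^{1-q}+\tau\eta+n^{-1/2}(1+\tau^{1-q/2})\lesssim\rho.$$

Consequently $Z=2\mathcal D(\xi)+1$ has bounded expectation, and

$$\sup_{\mathcal H}|\hat\xi(h)-\xi(h)|\le Z\delta,\qquad |\hat\xi(h_l)-\xi(h_l)|\le Z\rho.\tag{A.4}$$

**Step 3: the affine change.** Let $t_j$ and $\hat t_j$ be the means of the distribution functions $\Psi_j\circ F$ and $\Psi_j\circ\hat F$. Assumption A4 and Markov's inequality give

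$$t_1,\hat t_1\in[-2L,-1/L],\qquad t_2,\hat t_2\in[1/L,2L].$$

The mean of $\Psi_j\circ F_\xi(\cdot|x)$ is $\mu(x)+t_j\sigma(x)$. Take $h$ in (5) with the pair $(\xi,\hat\xi)$. Since $J_j(a,b)(a-b)=\Psi_j(a)-\Psi_j(b)$, equation (A.3) gives the exact identity

$$\hat\xi(h)-\xi(h)=\int_Bw\,(\hat\mu+\hat t_j\hat\sigma-\mu-t_j\sigma).$$

Set $\lambda=(t_2-t_1)/(\hat t_2-\hat t_1)\in\Lambda$ and $c=t_1-\lambda\hat t_1$, so that $|c|\lesssim1$. Subtracting the identities for $j=1,2$ and substituting back, we obtain

$$\sup_{w\in\mathcal W}\Big\{\Big|\int_Bw(\hat\sigma-\lambda\sigma)\Big|+\Big|\int_Bw(\hat\mu-\mu-c\sigma)\Big|\Big\}\lesssim Z\delta.\tag{A.5}$$

This proves the first part of (8), because

$$\hat v-H_\lambda(v)=(\hat\sigma-\lambda\sigma)\int_0^1(g^{-1})'\{(1-s)\lambda\sigma+s\hat\sigma\}\,ds.$$

**Step 4: its size.** Removing the truncation in (A.4) costs $O(\rho)$. Hence $|\int_B(\hat\mu-\mu)|\lesssim Z\rho$, and (A.5) with $w=1$ gives $|c|\lesssim Z\rho$.

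Next let $h=|y-\mu(x)|=|y|-h_\mu$. Then (A.4) gives $\hat\xi(h)\le\xi(h)+CZ\rho=\int_B\sigma+CZ\rho$. With $\hat\xi$ held fixed, the triangle inequality gives

$$\hat\xi(h)\ge\int\Big|\int_B(\hat\mu-\mu)+u\int_B\hat\sigma\Big|\,d\hat F(u)\ge\int_B\hat\sigma-\Big|\int_B(\hat\mu-\mu)\Big|.$$

Thus $\int_B(\hat\sigma-\sigma)\le CZ\rho$. Interchanging the two triples gives the reverse bound. Now (A.5) with $w=1$ yields $|\lambda-1|\lesssim Z\rho$. $\square$

### A.3 Stability Lemmas

Write $D_u$ for differentiation along a unit vector $u$. We use the classical fact that $D_u$ annihilates functions of $x^Ta$ when $u\perp a$; see Diaconis and Shahshahani (1984) for its use with sums of such functions.

**Lemma 1** *Let $f=m(x^Ta)+x^Tb$ be admissible. Then $[m''(x^Ta)]_0\ge1/(2L)$. If $\tilde f=\tilde m(x^T\tilde a)+x^T\tilde b$ with $\tilde m\in C^2$, $\|\tilde a\|=1$ and $\tilde a^T\tilde b=0$, then*

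$$d(a,\tilde a)+\|b-\tilde b\|\lesssim[f-\tilde f]_2.$$

*Proof.* The smoothed version of $m'(x^Ta)$, evaluated at $ta$, is within $Lr_0$ of $m'(t)$. Its oscillation over $|t|\le1/2$ is therefore at least $1/(2L)$. The mean value theorem proves the first claim.

Choose $u\perp\tilde a$ with $|u^Ta|=d(a,\tilde a)$. Then $D_aD_u(f-\tilde f)=(u^Ta)m''(x^Ta)$, which bounds $d(a,\tilde a)$. Finally, $b=(I-aa^T)\nabla\bar f(0)$, the analogous formula holds for $\tilde b$, and $\|\nabla\bar f(0)\|\le2L$. $\square$

**Lemma 2** *Let $\mathcal K$ be a compact subset of $C(I_0)$ whose members each have finitely many zeros. There is $c_0>0$ such that*

$$\max_{|t|\le1/2}\big|K\{m(t)\}\,\ell_1\{m'(t)\}\,\ell_2\{m'(t)\}\big|\ge c_0$$

*for all $K\in\mathcal K$, all admissible links $m$ with values in $I_0$, and all $\ell_j(y)=a_jy+b_j$ with $|a_j|+|b_j|=1$.*

*Proof.* Otherwise, compactness and the Arzelà–Ascoli theorem give a limit for which the product vanishes on $[-1/2,1/2]$, with $m\in C^1$ and $m'$ nonconstant there. On some interval, $m'$ avoids zero and the finitely many roots of $\ell_1\ell_2$. On that interval $m$ is strictly monotone and $K(m)=0$. Then $K$ has infinitely many zeros, a contradiction. $\square$

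**Lemma 3** *Let $\mu_1,\mu_2$ be admissible with indices $\alpha_1,\alpha_2$. Let $\sigma=g(v)$ satisfy A3, let $c\in\mathbb R$, and put $e=[\mu_1-\mu_2-c\sigma]_3$. With $k$ as in Theorem 3.1,*

$$d(\alpha_1,\alpha_2)\lesssim e+e^{1/k}|c|^{1-1/k}.$$

*For $k=\infty$, the right side means $e+|c|$.*

*Proof.* Write $d=d(\alpha_1,\alpha_2)$. Choose unit vectors $u_j\perp\alpha_j$ with $|u_1^T\alpha_2|=|u_2^T\alpha_1|=d$. Put

$$D_j=D_{u_j},\qquad N=\min_j[\nabla D_j\sigma]_0,\qquad G=D_1D_2\sigma.$$

Apply $\nabla D_j$ to $\mu_1-\mu_2-c\sigma$. This removes $\mu_j$, and Lemma 1 applies to the other mean. The operator $D_1D_2$ removes both means. We obtain

$$d\lesssim e+|c|N,\qquad |c|\,[G]_1\lesssim e.\tag{A.6}$$

Since $N\lesssim1$, the case $k=\infty$ follows. For finite $k$ it suffices to prove

$$[G]_1\gtrsim N^k,\tag{A.7}$$

because then $|c|N=|c|^{1-1/k}(|c|N^k)^{1/k}\lesssim|c|^{1-1/k}e^{1/k}$. We may assume $N>0$.

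In this proof write $\theta_j=u_j^T\theta$, $\zeta_j=u_j^T\zeta$, $s_j=|\theta_j|+|\zeta_j|$ and $z=\|\zeta\|$. Let $m,m',m''$ denote $m_v$ and its derivatives at $x^T\theta$. Then

$$\begin{aligned}\nabla D_j\sigma&=g''(v)(m'\theta_j+\zeta_j)(m'\theta+\zeta)+g'(v)m''\theta_j\theta,\\ G&=g''(v)(m'\theta_1+\zeta_1)(m'\theta_2+\zeta_2)+g'(v)m''\theta_1\theta_2.\end{aligned}\tag{A.8}$$

In particular, $N\lesssim s_j$ for both $j$.

If $k=2$, then $g''=0$. Hence $N\lesssim\min_j|\theta_j|$, while $[G]_0\gtrsim|\theta_1\theta_2|$ by Lemma 1. This proves (A.7).

Let $k=3$, and let $\kappa>0$ be a small constant.

*Case 1: $z\le\kappa N$.* Put $\psi=g''(m)m'^2+g'(m)m''$ and $\vartheta=\max_j|\theta_j|$. Since $|v-m|\le z$, (A.8) gives

$$\nabla D_j\sigma=\theta_j\psi\theta+O(z),\qquad G=\theta_1\theta_2\psi+O\{z(\vartheta+z)\}.$$

For small $\kappa$, the first relation implies $|\theta_j|[\psi]_0\ge N/2$ for both $j$. Hence $\vartheta\gtrsim N$. Decreasing $\kappa$ if necessary, the second relation gives

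$$[G]_0\ge\vartheta N/2-C\kappa\vartheta N\gtrsim N^2\gtrsim N^3.$$

*Case 2: $z>\kappa N$.* The function

$$W=g''^2-g'g'''=-g'^2(g''/g')'$$

is analytic and not identically zero, so it has finitely many zeros in $I_0$. Define

$$A=\frac{(m'\theta_1+\zeta_1)(m'\theta_2+\zeta_2)}{s_1s_2},\qquad T=\frac{m''\theta_1\theta_2}{s_1s_2}.$$

Both are uniformly bounded, and $A$ is uniformly Lipschitz. Lemma 2 gives $x_0=t_0\theta$, with $|t_0|\le1/2$, such that $|W(v_0)A(x_0)|\ge c_0$, where $v_0=v(x_0)$.

The functions $A$ and $T$ are constant in the direction $\nu=\zeta/z$, while $D_\nu v=z$. Therefore

$$\frac{\bar G(x_0)}{s_1s_2}=g''(v_0)A(x_0)+g'(v_0)\bar T(x_0)+O(r_0),$$

$$\frac{D_\nu\bar G(x_0)}{zs_1s_2}=g'''(v_0)A(x_0)+g''(v_0)\bar T(x_0)+O(r_0).$$

Eliminating $\bar T(x_0)$ and using $z\le L$ gives

$$c_0\le C[G]_1/(zs_1s_2)+Cr_0.$$

Neither $c_0$ nor $C$ depends on $r_0$. Choose $r_0\le c_0/(2C)$. Then $[G]_1\gtrsim zs_1s_2\gtrsim N^3$, proving (A.7). $\square$

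For the next lemma, define $K_\lambda$ by

$$H_\lambda(v)=v+(\lambda-1)K_\lambda(v),\qquad K_1=g/g'.$$

This function is jointly analytic in $(\lambda,v)$. If $g$ has no scaling symmetry, then $K_\lambda''\not\equiv0$ for every $\lambda$. For $\lambda\ne1$ this is the definition. For $\lambda=1$, observe that $H_\lambda$ is the flow of the vector field $g/g'$ at time $\log\lambda$, and an affine field has an affine flow.

**Lemma 4** *Suppose $g$ has no scaling symmetry. Let $v,\tilde v$ satisfy A3, let $\lambda\in\Lambda$, and put $e=[\tilde v-H_\lambda(v)]_3$. Then*

$$d(\tilde\theta,\theta)+\|\tilde\zeta-\zeta\|\lesssim e+(e|\lambda-1|)^{1/2}.$$

*Proof.* Write $c=\lambda-1$, $K=K_\lambda$ and $z=\|\zeta\|$. The function $H_\lambda(v)$ is uniformly within $O(|c|z)$ of $(m_v+cK\circ m_v)(x^T\theta)+x^T\zeta$. Lemma 1, with $f=\tilde v$, bounds the left side by $C(e+|c|z)$. It remains to show $|c|z^2\lesssim e$ when $z>0$.

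Let $\nu=\zeta/z$. Choose a unit vector $u\perp\tilde\theta$ in the plane spanned by $\theta$ and $\zeta$. Then

$$s:=|u^T\theta|+|u^T\zeta|\ge\min(1,z)\ge z/L.$$

The operator $D_uD_\nu$ annihilates both $v$ and $\tilde v$, whereas

$$D_uD_\nu K(v)=zs\,K''(v)\,\ell\{m_v'(x^T\theta)\},\qquad \ell(y)=(y\,u^T\theta+u^T\zeta)/s.$$

Apply Lemma 2 with $\mathcal K=\{K_\lambda'':\lambda\in\Lambda\}$ and $\ell_2=1$. The factor multiplying $zs$ is at least $c_0$ in absolute value at some point $t_0\theta$ with $|t_0|\le1/2$. It is also uniformly Lipschitz, so for sufficiently small $r_0$ its smoothed version is at least $c_0/2$ in absolute value there. Hence $e\gtrsim|c|zs\gtrsim|c|z^2$. $\square$

### A.4 Proof of the Upper Bounds

**Theorem 3.1.** Proposition 2.1 and Lemma 3 give $d(\hat\alpha,\alpha)\lesssim Z\delta^{1/k}\rho^{1-1/k}$. Also $[\hat\mu-\mu]_2\lesssim Z\rho$, so Lemma 1 gives $\|\hat\beta-\beta\|\lesssim Z\rho$. Take expectations.

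**Theorem 3.2.** In case (a), $H_\lambda(v)=v+\log\lambda$ has parameters $(\theta,\zeta)$. In case (b), $H_\lambda(v)=\lambda^{1/\gamma}v$ has parameters $(\theta,\lambda^{1/\gamma}\zeta)$. Both cases follow from (8) and Lemma 1 with $f=\hat v$. Case (c) follows from (8) and Lemma 4.

**Theorem 3.3.** Put $e=[\hat\mu-\mu-c\sigma]_3$, $d=d(\hat\alpha,\alpha)$, $a=d(\alpha,\theta)$ and $\hat a=d(\hat\alpha,\theta)$. The Hessian of $\hat\mu-\mu-c\sigma$ is

$$\hat m_\mu''\hat\alpha\hat\alpha^T-m_\mu''\alpha\alpha^T-c\,m_v''\theta\theta^T.$$

Evaluate it on the following pairs of unit vectors, and apply the first claim of Lemma 1.

- Take $u\perp\alpha$ with $|u^T\hat\alpha|=d$, and $\tilde u=\hat\alpha$. This gives $d\lesssim e+|c|a$.
- Take $u\perp\hat\alpha$ with $|u^T\alpha|=d$, and $\tilde u\perp\theta$ with $|\tilde u^T\alpha|=a$. This gives $da\lesssim e$.
- Take $u\perp\hat\alpha$ with $|u^T\theta|=\hat a$, and $\tilde u\perp\alpha$ with $|\tilde u^T\theta|=a$. This gives $|c|a\hat a\lesssim e$.
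- Take $u\perp\theta$ with $|u^T\alpha|=a$, and $\tilde u=\alpha$. This gives $a\lesssim e+\hat a$.

The first two inequalities and (8) give the bound for $\alpha$. The last two and $|c|\lesssim1$ give $|c|a^2\lesssim e$. Thus $[\hat\mu-\mu]_2\lesssim e+|c|\lesssim Z\min(\rho,\delta/\Delta^2)$, and Lemma 1 gives the bound for $\beta$. $\square$

### A.5 Proof of the Lower Bounds

Put $\pi_n=(\eta+1/n)/8$ and $\rho_0=\pi_n^{1-1/q}$, so that $\rho\asymp n^{-1/2}+\rho_0$. The next lemma combines Le Cam's two-point method with the usual rare-error construction (Devroye et al., 2016) and contamination argument (Chen et al., 2018).

**Lemma 5** *For sufficiently large $L$ there is $\kappa>0$ with the following property. Let $(\mu_j,\sigma_j)$, $j=1,2$, satisfy A3, and let $0\le c\le\rho_0/2$. Suppose that either*

$$\|\mu_1-\mu_2-c\sigma_2\|_\infty+\|\sigma_1-\sigma_2\|_\infty\le\kappa\delta,\tag{A.9}$$

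*or*

$$\mu_1=\mu_2,\qquad \|\sigma_1-(1+c)\sigma_2\|_\infty\le\kappa\delta.\tag{A.10}$$

*Then the two pairs can be completed to laws satisfying Assumptions A, with contaminations, so that every estimator of a parameter has risk under one of them at least one quarter of the distance between its two values.*

*Proof.* Let $X$ be uniform on $B$, and let $U$ be centred normal with $E|U|=1$.

Under (A.9), let $V$ be independent of $U$. It equals $-c/2$ with probability $1-\pi_n$ and $(1-\pi_n)c/(2\pi_n)$ otherwise. Then $EV=0$, $E|V|\le1/2$ and $E|V|^q\le2$. By continuity, some $s\in[1/2,3/2]$ gives $E|V+sU|=1$. Take $\varepsilon_1=V+sU$ and $\varepsilon_2=-V+sU$.

Under (A.10), take $\varepsilon_2=U$ and $\varepsilon_1=VU/(1+c)$. Now $V$, again independent of $U$, equals $1$ with probability $1-\pi_n$ and $1+c/\pi_n$ otherwise. Then $EV=1+c$, and $EV^q$ is bounded by a constant depending only on $q$.

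In both cases A4 holds for large $L$. The laws of $(X,Y)$ have the form $P_j=(1-\pi_n)\Phi_j+\pi_nO_j$, where $\Phi_j$ is a normal regression law. The conditional means and standard deviations of $\Phi_1,\Phi_2$ differ by $O(\kappa\delta)$, and the standard deviations are bounded below. Their Kullback–Leibler divergence is therefore $O(\kappa^2\delta^2)$.

Suppose $\eta\ge n^{-1/2}$. For small $\kappa$, Pinsker's inequality gives $\mathrm{TV}(P_1,P_2)\le\eta/4+C\kappa\eta\le\eta$. Put the measure $(1-\eta)(P_{3-j}-P_j)^+$ into $\eta Q_j$, and assign the remaining mass to a common law. The two contaminated laws then coincide.

Suppose $\eta<n^{-1/2}$. Put $w=\min\{\eta,(1-\eta)\pi_n\}$ and $\eta Q_j=wO_{3-j}+(\eta-w)\Phi_j$. The contaminated laws are

$$(1-2w-\tilde w)\Phi_j+w(O_1+O_2)+\tilde wO_j,\qquad \tilde w=(1-\eta)\pi_n-w\le1/(8n).$$

Couple the component labels. The total variation distance between the two samples is then at most $1/8+\mathrm{TV}(\Phi_1^n,\Phi_2^n)\le1/8+C\kappa\le1/2$.

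In either case the sample laws overlap in mass at least $1/2$. By the triangle inequality, the two risks sum to at least half the distance between the parameter values. $\square$

Below, $\kappa_1>0$ is a sufficiently small constant. All the constructions satisfy A3 once $L\ge L_0(g,p,q)$.

**Step 1: the rate $\delta$ and a reduction.** Start from $\mu=x_1^2$ and $v=v_0+rx_1^2$, with $v_0$ in the domain of $g$ and $r>0$ small. Rotate either index through the angle $\kappa_1\delta$, or add $\kappa_1\delta x_2$ to either function. Lemma 5 with $c=0$ shows that all four risks are $\gtrsim\delta$.

For $l\in\{2,3,\infty\}$, take

$$c=\kappa_1\rho_0,\qquad \Delta=\tfrac12(\delta/\rho)^{1/l}.\tag{A.11}$$

Then $c\Delta^l\le\kappa_1\delta$, where $\Delta^\infty=0$. Suppose a pair has discrepancy $O(c\Delta^l)$ in (A.9) or (A.10), and parameter separation $\gtrsim c\Delta$. Lemma 5 gives a lower bound of order $\rho_0(\delta/\rho)^{1/l}$. Since also $\delta\ge n^{-1/2}(\delta/\rho)^{1/l}$, the risk is $\gtrsim\delta^{1/l}\rho^{1-1/l}$. It remains to construct such pairs.

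**Step 2: affine $g$ and Theorem 3.3.** Use Section 4.1, with $v=g^{-1}(\sigma)$. By (9)–(10), Step 1 applies to $\alpha$ with $l=2$. Taking $\Delta=0$ in that example gives zero discrepancy and $\|\beta_1-\beta_2\|\ge c/5$, so $\mathcal R(\beta)\gtrsim\rho$.

For Theorem 3.3, keep the given $\Delta$ and take $c=\kappa_1\min(\rho_0,\delta/\Delta^2)$. Both laws satisfy the angle restriction by (10), and the two risks are $\gtrsim c\Delta$ and $\gtrsim c$.

The bound $\delta$ also holds in this subclass. For $\alpha$, rotate $\mu_2$ and $\sigma$ together through the angle $\kappa_1\delta$. For $\beta$, add to $\mu_2$ a linear term of size $\kappa_1\delta$ orthogonal to $\alpha_2$. Neither change affects the angle. Combining these bounds with $\rho\lesssim\delta+\rho_0$ proves Theorem 3.3.

**Step 3: $\beta$ for nonaffine $g$.** Take $\sigma=2+x_2$, $\mu_2=x_1^2$ and $\mu_1=\mu_2+c\sigma$. The link $m_v(t)=g^{-1}(2+t)$ is nonlinear on every interval, by analyticity, so A3 holds. The discrepancy is zero and $\|\beta_1-\beta_2\|=c$. Hence $\mathcal R(\beta)\gtrsim\rho$.

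**Step 4: $\alpha$ for nonaffine $g$.** Put $\chi=g''/g'$, $a_1=1+c$ and $a_2=1$. Choose $v_0$ with $g''(v_0)\ne0$, and solve

$$a_1a_2m''=-\chi(m)(1-a_1m')(1-a_2m'),\qquad m(0)=v_0,\quad m'(0)=0.\tag{A.12}$$

There is $r>0$, independent of $c\in[0,1/2]$, such that the solution exists on $[-2r,2r]$ with $|m'|\le1/3$. We may also arrange that $m(t)+y$, for $|y|\le r$, stays in a fixed compact interval on which $g''\ne0$.

Define $M_1,M_2$ by $M_1(0)=cg(v_0)$, $M_2(0)=0$ and

$$M_1'=g'(m)(1-a_2m'),\qquad M_2'=g'(m)(1-a_1m').$$

Then $M_1-M_2=cg(m)$ and $a_1M_1'-a_2M_2'=cg'(m)$. Moreover, (A.12) gives

$$M_1''=g''(m)(1-a_2m')/a_1,\qquad M_2''=g''(m)(1-a_1m')/a_2.$$

Thus $m''$, $M_1''$ and $M_2''$ are bounded away from zero and infinity in absolute value.

Consider

$$\Gamma(t,y)=M_1(t+a_1y)-M_2(t+a_2y)-cg\{m(t)+y\}.$$

The identities above give $\Gamma(t,0)=\partial_y\Gamma(t,0)=0$. The operator $\mathcal L=(\partial_y-a_1\partial_t)(\partial_y-a_2\partial_t)$ annihilates the first two terms. By (A.12),

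$$\mathcal L\Gamma=-c\,g'(m+y)(1-a_1m')(1-a_2m')\{\chi(m+y)-\chi(m)\}.$$

This is $O(c|y|)$ in general, and is identically zero if $\chi$ is constant. For $|t|\le r$ and $|y|\le r/2$, integration along the two characteristic directions gives

$$\Gamma(t,y)=\int_0^y\!\int_0^s(\mathcal L\Gamma)\{t+a_2(y-s)+a_1(s-u),\,u\}\,du\,ds.$$

All link arguments remain in $[-2r,2r]$. Hence $\Gamma=O(c|y|^3)$ when $k=3$, and $\Gamma=0$ when $k=\infty$.

Set

$$v(x)=m(rx_1)+r\Delta x_2,\qquad \mu_j(x)=M_j\{r(x_1+a_j\Delta x_2)\}.$$

These functions satisfy A3. With the common scale $\sigma=g(v)$, the discrepancy in (A.9) is $O(c\Delta^k)$, and $d(\alpha_1,\alpha_2)\ge c\Delta/2$. Step 1 with $l=k$ completes the proof of Theorem 3.1.

**Step 5: the variance parameters.** Keep $\mu=x_1^2$ and put $\lambda=1+c$. Step 1 already gives every lower bound of order $\delta$ in Theorem 3.2.

In case (b), take $v_2=1+x_1^2+x_2/4$ and $v_1=\lambda^{1/\gamma}v_2$. The discrepancy in (A.10) is zero and $\|\zeta_1-\zeta_2\|\asymp c$. Hence $\mathcal R(\zeta)\gtrsim\rho$.

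In case (c), choose $v_0$ with $K_1''(v_0)\ne0$ and $K_1'(v_0)\ne1$. Write $K=K_\lambda$, and solve

$$m'=\frac{K'(m)-1}{1+cK'(m)},\qquad m(0)=v_0.$$

Put $\tilde m=m+cK(m)$. Then

$$\tilde m'=K'(m)-1,\qquad \tilde m''=K''(m)m',\qquad m''=\frac{\lambda K''(m)m'}{\{1+cK'(m)\}^2}.$$

For a fixed small $r$ and all sufficiently small $c$, the solution exists on $[-2r,2r]$. Both second derivatives are bounded away from zero and infinity in absolute value there.

With $t=rx_1$ and $y=r\Delta x_2$, define

$$v_1=\tilde m(t+cy)+\lambda y,\qquad v_2=m(t)+y.$$

Both satisfy A3, after the component of the linear term along the index is absorbed into the link. By Taylor expansion, $v_1$ and $H_\lambda(v_2)$ each equal

$$m(t)+y+cK\{m(t)\}+cK'\{m(t)\}y+O(cy^2).$$

The discrepancy in (A.10) is therefore $O(c\Delta^2)$. On the other hand,

$$d(\theta_1,\theta_2)=\frac{c\Delta}{(1+c^2\Delta^2)^{1/2}},\qquad \|\zeta_1\|-\|\zeta_2\|=r\Delta\Big\{\frac{1+c}{(1+c^2\Delta^2)^{1/2}}-1\Big\}\ge\frac{rc\Delta}{2}.$$

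Step 1 with $l=2$ gives the lower bound $(\delta\rho)^{1/2}$ for both parameters. This completes the proof of Theorem 3.2. $\square$
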